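# Best Policy Identification in Linear MDPs from Few State-Action Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many distinct (state, action) pairs a learner must sample to identify the optimal policy of a discounted linear Markov Decision Process (MDP) at the instance-optimal rate. Let $d$ be the dimension of the features, and let $T^\star\log(1/\delta)$ be the instance-specific lower bound on the sample complexity under a generative model. We show that restricting the learner to $k$ pairs, even adaptively chosen, turns $T^\star$ into $T^\star+(dT^\star/k)^2$ in the worst case. The upper and lower bounds match up to logarithmic factors that do not involve the numbers of states and actions. Hence about $d\sqrt{T^\star}$ pairs are always sufficient and sometimes necessary, and no core set whose size depends only on $d$ is near-optimal on all instances. We also show that the G-optimal design turns $T^\star$ into at most $d(T^\star)^2$, up to logarithmic factors, and that no allocation computed from the features alone has a better guarantee.

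## 1 Introduction

A Reinforcement Learning agent with a generative model decides where to spend its samples. In a linear MDP with $d$-dimensional features, $d$ well-chosen (state, action) pairs determine the rewards and transitions everywhere, so algorithms usually sample from a small *core set*. The GSS algorithm of Taupin, Jedra and Proutière [1] is an example. These authors prove that identifying the optimal policy of an MDP $M$ with confidence $1-\delta$ takes at least about $T^\star(M)\log(1/\delta)$ samples, where $T^\star(M)$ is the value of an optimization problem over allocations. They then replace the solution of this problem by the G-optimal design, which depends only on the features and can be supported on $O(d^2)$ pairs.

In Gaussian linear bandits such a shortcut costs little, because an allocation matters only through its feature matrix. By Carathéodory's theorem, some optimal allocation uses at most $d(d+1)/2+1$ arms, and the G-optimal design loses at most a factor $d$. We ask whether linear MDPs behave in the same way: *how many pairs does a near-optimal allocation need?* Both facts turn out to fail, and we determine what replaces them. Our contributions are the following.

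1. We introduce the characteristic time $T_k(M)$ of algorithms that sample at most $k$ distinct pairs, and construct MDPs with $T_k\gtrsim(dT^\star/k)^2$. For fixed $d$ and $k$, the quadratic loss occurs at every confidence level $\delta\le1/10$.

2. We prove that $T_k=\tilde O(T^\star+(dT^\star/k)^2)$ for every linear MDP once $k\gtrsim d\log d$. An algorithm that uses $k+d$ pairs attains $T_k$ as $\delta\to0$.

3. We prove that the characteristic time of the G-optimal design is $\tilde O(d(T^\star)^2)$, and that this is the best guarantee available to an allocation fixed in advance.

Section 2 reviews the literature and Section 3 describes the model. Section 4 contains the bounds on $T_k$, Section 5 the algorithm, and Section 6 the results on fixed allocations. Most proofs are in the appendices.

## 2 Related Work

**Core sets in linear MDPs.** Yang and Wang [2] sample $d$ anchor pairs, whose existence they assume. Lattimore et al. [3] start rollouts from the support of an approximate G-optimal design. Kitamura et al. [4] use variance-weighted designs on $\tilde O(d)$ pairs to find an $\varepsilon$-optimal policy with $\tilde O(d^2(1-\gamma)^{-3}\varepsilon^{-2})$ samples for small $\varepsilon$. This improves on GSS and matches the lower bound of Weisz et al. [5]. Core sets thus suffice for minimax optimality. We show that they do not suffice for instance optimality.

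**Instance-specific identification.** Optimal allocations and likelihood-ratio stopping rules go back to Chernoff [6]. They were developed for bandits in [7] and for tabular MDPs in [8]; see [9] for design-based methods in linear bandits. For linear MDPs, Taupin et al. [1] and Hu et al. [10] optimize relaxations of the lower bound, and Wagenmaker and Jamieson [11] give design-based guarantees in the online setting. Maiti et al. [12] separate adaptive from fixed designs in the minimax theory of linear bandits. We know of no earlier study of the number of pairs needed to approach $T^\star$ in linear MDPs.

**Sparse designs.** Classical bounds on the support of an optimal design [13] grow with the number of parameters, which here is about $d$ times the number of states. Bayesian and maximin designs can have arbitrarily large supports [14], but this comes from uncertainty about the parameter, whereas our allocations may depend on $M$. Jambulapati et al. [15] sparsify one sum of Huber-type losses of linear functions with $\tilde O(d)$ terms. We face one such sum for every next state, and all of them must share a support.

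**Borrowed ideas.** Our lower bound exploits outcomes of probability zero. The same mechanism explains the quadratic gain of adaptive quantum tomography [16]. Proposition 1 uses an event-wise change of measure as in [17]. Lemma 3 combines Maurey's empirical method [18] with the PAC-Bayes approach to margins [19], in the spirit of the covering arguments of [20].

## 3 Models and Objectives

### 3.1 Discounted linear MDPs

The sets $\mathcal S$ of states and $\mathcal A$ of actions are finite, $|\mathcal A|\ge2$, and $\mathcal X=\mathcal S\times\mathcal A$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The known features $\phi(x)$, $x\in\mathcal X$, span $\mathbb R^d$. We write $\mathcal F=\{x\mapsto\phi(x)^\top\xi:\xi\in\mathbb R^d\}$.

Sampling a pair $x$ in an MDP $M$ returns a Bernoulli reward of mean $r_M(x)$ and an independent next state with law $p_M(x,\cdot)$. Let $P_M(x)$ be the law of this observation. The MDP is *linear* if $r_M$ and all the functions $p_M(\cdot,s')$ belong to $\mathcal F$. We impose no norm conditions, although our hard instances satisfy those of [1] up to a factor 4.

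The set $\mathbb M$ of linear MDPs is convex and compact. We assume that it is not empty, so $\mathcal F$ contains the constants. An MDP is *positive* if every observation has positive probability at every pair. Mixing with the MDP that has uniform transitions and rewards $1/2$ shows that positive MDPs are dense in $\mathbb M$.

An *allocation* is a probability distribution $\omega$ on $\mathcal X$. As in [1], let
$$\Lambda(\omega)=\sum_x\omega_x\phi(x)\phi(x)^\top,\qquad \sigma(\omega)=\max_x\|\phi(x)\|^2_{\Lambda(\omega)^{-1}}.$$
The G-optimal design $\omega^\star$ satisfies $\sigma(\omega^\star)=d$ [21].

### 3.2 Best policy identification

Policies are deterministic. The true MDP $M$ is assumed to have a unique optimal policy $\pi^\star_M$. An algorithm samples pairs adaptively, stops after $\tau$ samples, and returns a policy $\hat\pi$. It is **$\delta$-PAC** if $\mathbb P_{M'}(\tau<\infty,\ \hat\pi\text{ is not optimal})\le\delta$ for all $M'\in\mathbb M$, and if it stops almost surely whenever the optimal policy is unique. It is **$k$-sparse** if each run samples at most $k$ distinct pairs. These pairs may be chosen adaptively and at random.

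Let $\mathrm{Alt}(\pi)$ be the open subset of $\mathbb M$ on which $\pi$ is not optimal. The elements of $\mathrm{Alt}(\pi^\star_M)$ are the *alternatives* to $M$. For nonnegative weights $\omega$ and a family $P=(P(x))_x$ of observation laws, define
$$F_\pi(\omega,P)=\inf_{M'\in\mathrm{Alt}(\pi)}\sum_x\omega_x\,\mathrm{KL}(P(x)\,\|\,P_{M'}(x)).$$
The sum is continuous in $M'$, with values in $[0,\infty]$. We may therefore restrict the infimum to positive MDPs, which shows that $F_\pi$ is upper semicontinuous. We may also extend it to the compact closure of $\mathrm{Alt}(\pi)$, which shows that $F_\pi$ is lower semicontinuous. Thus $F_\pi$ is continuous.

Write $\mathrm{KL}_x(M')=\mathrm{KL}(P_M(x)\|P_{M'}(x))$ and $\mathrm{KL}_\omega=\sum_x\omega_x\mathrm{KL}_x$. The characteristic times are
$$T(M,\omega)=\frac1{F_{\pi^\star_M}(\omega,P_M)},\qquad T^\star(M)=\min_\omega T(M,\omega),\qquad T_k(M)=\min_{|\mathrm{supp}\,\omega|\le k}T(M,\omega).$$
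The first two are those of [1] for $\varepsilon=0$. We always have $T^\star(M)\ge1$. Indeed, replacing $r_M$ by $\frac12-t\,r_M$ gives an alternative, and its divergences have limits at most $\log2$ as $t\downarrow0$.

## 4 Sample Complexity Lower Bounds

The usual lower bound involves the *expected* allocation of an algorithm, which need not be sparse even when each run is. Nevertheless, $T_k$ is the relevant quantity.

**Proposition 1.** *Every family of $k$-sparse $\delta$-PAC algorithms satisfies $\liminf_{\delta\to0}\mathbb E_M[\tau]/\log(1/\delta)\ge T_k(M)$.*

Our first theorem shows that $T_k$ can be much larger than $T^\star$.

**Theorem 1.** *There are $c,C>0$, depending only on $\gamma$, with the following property. For all $d\ge8$, $T\ge C$ and $d\le k\le d\sqrt T$, there is a $d$-dimensional linear MDP $M$ with two actions such that*
$$cT\le T^\star(M)\le T\qquad\text{and}\qquad T_k(M)\ge c\,(dT/k)^2.$$
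*Moreover, for every $\delta\le1/10$, some $\delta$-PAC algorithm stops on $M$ after $\lceil T\log(2/\delta)\rceil$ samples, whereas every $k$-sparse $\delta$-PAC algorithm satisfies*
$$\mathbb E_M[\tau]\ge c\Big(\frac{dT}k\Big)^2\min\Big\{1,\frac{\log(1/\delta)}k\Big\}\log\frac1\delta.\tag{1}$$

The construction rests on a simple effect. Where a next state is impossible under $M$, raising its probability by $\kappa$ costs a divergence of order $\kappa$ rather than $\kappa^2$. We make each next state impossible in a different region of the feature space, so a good allocation must visit most of these regions.

The proof of (1) only counts states that no transition can reach. It therefore also covers algorithms that run trajectories of any length from at most $k$ starting states. By the continuity of $F_\pi$, the bounds on $T^\star$ and $T_k$ also hold, up to a factor 2, on a neighborhood of $M$, which contains positive MDPs.

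The next theorem shows that no instance is substantially worse.

**Theorem 2.** *There is a universal constant $C$ such that the following holds for every linear MDP $M$ with a unique optimal policy. Let $T^\star=T^\star(M)$ and $L=\log(256\,kHT^\star)$.*

*(i) If $k\ge22d\log(4d)$, then*
$$T_k(M)\le C\Big(T^\star L+\Big(\frac{dT^\star}k\Big)^2L^6\Big).$$

*(ii) If $\eta\in(0,1)$ and $k\ge C\eta^{-2}d^2L^2\sqrt{T^\star}$, then $T_k(M)\le(1+\eta)T^\star$.*

Fix $\gamma$, and let $d\ge8$, $k\ge22d\log(4d)$ and $T$ be larger than a constant. Since $T_k\ge T^\star$, the two theorems give
$$\sup\{T_k(M):\ M\text{ linear of dimension }d,\ T^\star(M)\le T\}=\tilde\Theta\big(T+(dT/k)^2\big).$$
The two terms balance at $k=d\sqrt T$. Part (ii) removes the logarithmic loss at the price of a further factor $d$ in the number of pairs. We do not know whether that factor is needed.

## 5 The SSS Algorithm

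The SSS (Sparse-Sampling-and-Stop) algorithm shows that $T_k(M)$ can be attained without knowing $M$. It follows the classical scheme of [6, 7], and we make no claim of computational efficiency. It takes $\delta$ and $k\ge d$ as inputs.

### 5.1 Sampling rule

Let $\mathcal B$ be a set of $d$ pairs whose features form a basis, let $\omega^{\mathcal B}$ be uniform on $\mathcal B$, and let $\eta=\log(e/\delta)^{-1/2}$.

SSS first samples each pair of $\mathcal B$ exactly $\lceil1/\eta\rceil$ times. It computes the MDP $\widehat M\in\mathbb M$ that best fits the empirical rewards and transition frequencies in the least-squares sense, and an optimal policy $\pi_0$ of $\widehat M$. It then picks $\hat\omega$ maximizing $F_{\pi_0}(\cdot,P_{\widehat M})$ among allocations on at most $k$ pairs, and sets $\bar\omega=(1-\eta)\hat\omega+\eta\,\omega^{\mathcal B}$.

The initial samples are now discarded. In round $t=1,2,\dots$, SSS samples until each pair $x$ has $N_t(x)=\lceil t\bar\omega_x\rceil$ observations. Let $\widehat P_t(x)$ be their empirical law.

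### 5.2 Stopping and decision rules

SSS stops in the first round where
$$Z(t):=\max_\pi F_\pi(N_t,\widehat P_t)>\beta(\delta,t):=\log(2t^2/\delta)+2|\mathcal S|(k+d)\log(t+1),$$
and returns a policy attaining the maximum.

### 5.3 Performance analysis

**Theorem 3.** *SSS is $(k+d)$-sparse and $\delta$-PAC, and $\limsup_{\delta\to0}\mathbb E_M[\tau]/\log(1/\delta)\le T_k(M)$.*

*Proof of the error bound.* Suppose that SSS returns a wrong policy in round $t$. Then the true MDP $M$ lies in $\mathrm{Alt}(\hat\pi)$, so $\sum_xN_t(x)\mathrm{KL}(\widehat P_t(x)\|P_M(x))>\beta(\delta,t)$. Given the initial samples, the counts $N_t(x)\le t$ are deterministic. Hence $\widehat P_t$ takes at most $(t+1)^{2|\mathcal S|(k+d)}$ values. By the method of types, each value satisfying the inequality has probability at most $e^{-\beta(\delta,t)}$. The error probability is thus at most $\sum_t\delta/(2t^2)\le\delta$. ∎

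Termination and the sample complexity are treated in Appendix C.

## 6 Fixed Allocations

The allocations of Theorem 2 depend on $M$. GSS instead fixes its allocation before seeing any data. We can determine the cost of this choice too.

**Theorem 4.** *(i) For every linear MDP $M$ with a unique optimal policy and every allocation $\omega$ with $\Lambda(\omega)$ invertible,*
$$T(M,\omega)\le1024\,\sigma(\omega)\,T^\star(M)^2\log^2\big(256HT^\star(M)\big).$$
*In particular, $T(M,\omega^\star)=\tilde O(d\,T^\star(M)^2)$.*

*(ii) There are $c,C>0$, depending only on $\gamma$, such that for all $d\ge8$ and $T\ge Cd$, some $d$-dimensional feature map has the following property. For every allocation $\omega$, there is a linear MDP $M$ with $T^\star(M)\le T$ and $T(M,\omega)\ge c\,dT^2$.*

Theorem 1 of [1] bounds $T(M,\omega)$ by a multiple of $\sigma(\omega)H^4/\Delta^2$, where $\Delta$ is the sub-optimality gap. Part (i) bounds it in terms of the lower bound itself, with no gap and only a logarithm of the horizon.

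## A Sample Complexity Lower Bounds

### A.1 Proof of Proposition 1

Fix $0<T<T'<T_k(M)$. For each allocation $\omega$ on at most $k$ pairs, some positive alternative has $\mathrm{KL}_\omega<1/T'$. This condition is open in $\omega$, and these allocations form a compact set. Hence finitely many positive alternatives $M_1,\dots,M_m$ serve for all of them.

Let $n=T\log(1/\delta)$, and let $\mathcal L_i(t)$ be the log-likelihood ratio of $M$ against $M_i$ after sampling $x_1,\dots,x_t$. Under $M$, the process $\mathcal L_i(t)-\sum_{s\le t}\mathrm{KL}_{x_s}(M_i)$ is a martingale with bounded increments. With probability $1-o(1)$ as $\delta\to0$, all $m$ martingales stay below $n^{2/3}$ up to time $\min(n,\tau)$.

On this event, $\tau\le n$ implies $\mathcal L_i(\tau)\le n/T'+n^{2/3}$ for some $i$, because the empirical allocation uses at most $k$ pairs. Changing measure to each $M_i$ gives
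$$\mathbb P_M(\tau\le n,\ \hat\pi=\pi^\star_M)\le o(1)+m\,\delta\,e^{n/T'+n^{2/3}}\longrightarrow0.$$
So $\mathbb P_M(\tau\le n)\to0$, and the claim follows as $T\uparrow T_k(M)$. ∎

### A.2 Proof of Theorem 1

Constants in this subsection depend only on $\gamma$.

**Step 1: the instance.** Let $m=d-7\ge d/8$, and let $N=n^3$ be the smallest cube with $Nm\ge20k$. Then $n\ge3$, $Nm\le160k$, and $N\le1280k/d\le1280\sqrt T$. Set $w=16NH/T$. Since $w\le CH/\sqrt T$, we may assume that $w$ is below any given constant.

Let $Z=\{0,\frac1n,\dots,\frac{n-1}n\}^3$, with the Euclidean norm $|\cdot|$. For all $z\in Z$,
$$\frac1N\sum_{y\ne z}|y-z|^{-2}\le26,\qquad\frac1N\sum_y|y-z|^2\ge\frac29.\tag{2}$$
The first bound holds because at most $26j^2$ points lie at sup-distance $j/n$ from $z$. The second holds because each coordinate has variance $(n^2-1)/(12n^2)\ge2/27$.

Let $e_0,\dots,e_m$ be the basis of $\mathbb R^{m+1}$. For $z\in Z$ and $0\le i\le m$, put
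$$\varphi_{z,i}=(e_i,z,|z|^2,0,0)\in\mathbb R^d,\qquad\bar\varphi_i=\frac1N\sum_z\varphi_{z,i},\qquad\bar\varphi=\frac1m\sum_{i=1}^m\bar\varphi_i.$$
Let $b$ and $g$ be the last two basis vectors of $\mathbb R^d$. The features below span $\mathbb R^d$ because $n\ge3$.

| State | Feature of action 1 | Feature of action 2 |
|---|---|---|
| sink $o$ | $b+g/2$ | $b$ |
| target $t_y$, $y\in Z$ | $b+g$ | $b$ |
| probe $(z,i)$, $z\in Z$, $0\le i\le m$ | $\varphi_{z,i}+g$ | $\varphi_{z,i}$ |
| decision state $s_*$ | $\bar\varphi_0+wg$ | $\bar\varphi$ |

We view rewards, transition probabilities and Q-functions as linear functions of the feature. In $M$, the mean reward is the $g$-coordinate. The transitions are given by $p(g,\cdot)=0$, $p(b,\cdot)=\delta_o$, and
$$p(\varphi_{z,i},t_y)=\frac{|y-z|^2}{6N},\qquad p(\varphi_{z,i},o)=1-\sum_yp(\varphi_{z,i},t_y)\ge\frac12.$$
Expanding $|y-z|^2$ shows that these expressions are linear in $\varphi_{z,i}$. The unique optimal policy $\pi$ always plays action 1. Its gap at $s_*$ is $w$, and $V^\star(t_y)-V^\star(o)=1/2$.

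**Step 2: $T^\star(M)\le T$.** Let $\omega$ give mass $1/4$ to each of the following: action 1 at one target; action 2 at that target; action 2 at a uniform probe $(z,0)$; action 2 at a uniform probe $(z,i)$ with $i\ge1$.

Take $M'\in\mathbb M$, with rewards $r'$ and transitions $p'$, and let $V,Q$ be the value functions of $\pi$ in $M'$. Let $\eta$ be the probability under $M'$ that a pair drawn from $\omega$ gives an observation that is impossible under $M$.

The features $b+g$ and $b$ give deterministic observations under $M$, and a reward plus $\gamma V(s')$ always lies in $[0,H]$. Hence $Q(g)\ge1-4H\eta$. Next,
$$Q(\bar\varphi)-Q(\bar\varphi_0)\le r'(\bar\varphi)+\gamma H\sum_{s'\ne o}|p'(\bar\varphi-\bar\varphi_0,s')|.$$
Here $r'(\bar\varphi)\le4\eta$, and the states other than targets contribute at most $4\eta$ to the sum. For the targets we use the identity $\bar\varphi-\bar\varphi_0=\frac1m\sum_{i\ge1}\varphi_{y,i}-\varphi_{y,0}$, valid for every $y$:
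$$\sum_y|p'(\bar\varphi-\bar\varphi_0,t_y)|\le\sum_y\Big(\frac1m\sum_{i\ge1}p'(\varphi_{y,i},t_y)+p'(\varphi_{y,0},t_y)\Big)\le4N\eta.$$
The last step holds because the transition from $(y,i)$ to $t_y$ is impossible under $M$. Thus $Q(\bar\varphi)-Q(\bar\varphi_0)\le8NH\eta$.

If $\eta\le1/T$, then $Q(g)\ge1/2$ and $Q(s_*,1)-Q(s_*,2)\ge w/2-8NH/T=0$, so $\pi$ is optimal in $M'$. Every alternative therefore has $\eta>1/T$. If the impossible observations at $x$ have probability $\eta_x$ under $M'$, then $\mathrm{KL}_x(M')\ge-\log(1-\eta_x)\ge\eta_x$. Hence $T^\star(M)\le T$.

Now consider the algorithm that samples $\lceil T\log(2/\delta)\rceil$ independent pairs from $\omega$. It returns $\pi$ if it sees no impossible observation, and otherwise runs SSS at level $\delta/2$. This algorithm is $\delta$-PAC and stops on $M$ as claimed.

**Step 3: alternatives.** For a nonempty $J\subseteq Z\times\{1,\dots,m\}$, let $q=|J|/(Nm)$ and $\kappa=4w/(\gamma q)$. When $\kappa\le1/4$, define the linear MDP $M_J$ by
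$$p_J(\varphi_{z,i},t_y)=p(\varphi_{z,i},t_y)+\frac\kappa N\mathbf 1\{(y,i)\in J\},$$
where the added mass is taken from the sink. The sink keeps probability at least $1/4$. In $M_J$, action 2 beats action 1 at $s_*$ by $\gamma\kappa q/2-w=w$, so $M_J$ is an alternative.

Let $\chi^2_J(x)=\sum_{s'}(p(x,s')-p_J(x,s'))^2/p_J(x,s')$, which is at least $\mathrm{KL}_x(M_J)$. For both actions at the probe $(z,i)$,
$$\chi_J^2\le\frac\kappa N\mathbf 1\{(z,i)\in J\}+\frac{6\kappa^2}N\sum_{y\ne z}\frac{\mathbf 1\{(y,i)\in J\}}{|y-z|^2}+\frac{4\kappa^2}N\sum_y\mathbf 1\{(y,i)\in J\}.\tag{3}$$
At $(s_*,2)$, each target has probability at least $1/(27N)$ by (2). Its probability increases by $\kappa q_y/N$, where the numbers $q_y\in[0,1]$ average to $q$. So $\chi_J^2\le31\kappa^2q$ there. At all other pairs $\chi^2_J=0$.

Taking $J=Z\times\{1,\dots,m\}$ gives $\max_x\chi_J^2(x)\le\kappa/N+160\kappa^2\le C/T$. Hence $T^\star(M)\ge cT$.

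**Step 4: sparse allocations.** Let $K$ be a set of pairs that involves at most $k$ probes, and let $1\le\ell\le k$. Draw $J$ uniformly among the sets of size $\ell$ that avoid these probes. Each probe belongs to $J$ with probability at most $\ell/(Nm-k)\le2q$. Provided $\kappa\le1/4$, (2) and (3) give, for all $x\in K$,
$$\mathbb E_J\,\chi_J^2(x)\le320\,q\kappa^2\le\varepsilon_\ell:=C\,\frac k\ell\Big(\frac k{dT}\Big)^2.\tag{4}$$
For $\ell=k$ we have $q\ge1/160$, so $\kappa\le1/4$ holds. Taking for $K$ the support of an allocation proves $T_k(M)\ge1/\varepsilon_k$.

**Step 5: sparse algorithms.** Let $\ell=\min\{k,\lceil\log(1/\delta)\rceil\}$. For $\delta\le1/10$, the binary divergence satisfies $\mathrm{kl}(\delta,1-\delta)=\mathrm{kl}(1-\delta,\delta)\ge\frac12\log(1/\delta)$.

If $\kappa>1/4$, then $\ell/k\le Cw$, so $1/\varepsilon_\ell\le CdT/k\le CT$. In this case (1) follows from Step 3 and the standard bound $\mathbb E_M[\tau]\ge T^\star(M)\,\mathrm{kl}(\delta,1-\delta)$ [1, 7].

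Suppose now that $\kappa\le1/4$ and $\mathbb E_M[\tau]<\infty$. Consider three joint laws of a set $J$ of size $\ell$ and a run of the algorithm.

- Under $\mathbf P$, the set $J$ is uniform and the algorithm runs on $M_J$.
- Under $\mathbf R$, the set $J$ is uniform and the algorithm runs independently on $M$.
- Under $\mathbf Q$, the algorithm runs on $M$, and $J$ is then drawn uniformly among the sets that avoid the sampled probes.

Since $Nm\ge20k$, we have $d\mathbf Q/d\mathbf R\le\binom{Nm}\ell/\binom{Nm-k}\ell\le e^{\ell/18}$.

Let $\mathcal L=\log(d\mathbf R/d\mathbf P)$ and $\Xi=\sum_{t\le\tau}\chi_J^2(x_t)$. Under $\mathbf R$, the likelihood ratio of the $t$-th observation has conditional mean $1+\chi_J^2(x_t)$. Optional stopping for nonnegative supermartingales gives $\mathbb E_{\mathbf R}e^{\mathcal L-\Xi}\le1$. By Jensen's inequality,
$$\mathbb E_{\mathbf Q}[\mathcal L-\Xi]\le\log\mathbb E_{\mathbf Q}e^{\mathcal L-\Xi}\le\ell/18.$$
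Applying (4) conditionally on the run, we get
$$\mathrm{KL}(\mathbf Q\|\mathbf P)\le\ell/18+\mathbb E_{\mathbf Q}\mathcal L\le\ell/9+\varepsilon_\ell\,\mathbb E_M[\tau].$$
The algorithm returns $\pi$ with probability at least $1-\delta$ under $\mathbf Q$ and at most $\delta$ under $\mathbf P$. So the left side is at least $\frac12\log(1/\delta)$. As $\ell\le2\log(1/\delta)$, we obtain $\mathbb E_M[\tau]\ge\log(1/\delta)/(4\varepsilon_\ell)$, which implies (1). ∎

## B Sparse Allocations

Constants in this appendix are universal.

### B.1 A bounded substitute for the divergence

Let $(u_j)$ list the $|\mathcal S|+2$ functions $p_M(\cdot,s')$, $r_M$ and $1-r_M$. They are nonnegative, belong to $\mathcal F$, and sum to 2. Let $(v_j)$ be the same list for another MDP $M'$, and put $f_j=v_j-u_j$. Then
$$\mathrm{KL}_x(M')=\sum_jI(u_j(x),v_j(x)),\qquad I(u,v)=u\log(u/v)-u+v.$$
Pinsker's inequality, applied to the reward and to the transition, gives
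$$\sum_j|f_j(x)|\le2\sqrt{\mathrm{KL}_x(M')}.\tag{5}$$

Define $\psi_u(f)=\min\{f^2/u,|f|\}$, with $\psi_0(f)=|f|$. This function is 2-Lipschitz in $f$. For $0<\alpha\le1/2$,
$$I(u,v)\ge\tfrac14\psi_u(v-u),\qquad\text{and}\qquad I(u,v)\le4\log(1/\alpha)\,\psi_u(v-u)\ \text{ if }v\ge\alpha u.\tag{6}$$
This is clear for $u=0$. Otherwise write $I(u,v)=u(z-\log(1+z))$ with $z=v/u-1$. The function $z-\log(1+z)$ is at least $\frac14\min\{z^2,|z|\}$. It is at most $\min\{z^2,|z|\}$ for $z\ge-\frac12$, and at most $\log(1/\alpha)$ on $[\alpha-1,-\frac12]$.

Set $D_\omega(M')=\sum_j\mathbb E_\omega\psi_{u_j}(f_j)$. Then $D_\omega\le4$ and $D_\omega\le4\,\mathrm{KL}_\omega$.

**Lemma 1.** *Let $M'$ be an alternative and $0<\alpha\le1/(8H)$. There is an alternative $M''$ whose list satisfies $v''_j\ge(1-4\alpha H)v_j+\alpha u_j$ for all $j$.*

*Proof.* Put $p''=(1-\alpha)p_{M'}+\alpha p_M$ and $\tilde r=r_{M'}+\gamma(p_{M'}-p'')V^\star_{M'}$. Then $\tilde r\in\mathcal F$ and $|\tilde r-r_{M'}|\le\alpha H$. Moreover, $Q^\star_{M'}$ solves the Bellman optimality equation of $(p'',\tilde r)$.

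Let $r''=(1-4\alpha H)\tilde r+2\alpha H$. An increasing affine change of the rewards preserves the optimal policies, so $(p'',r'')$ has the same optimal policies as $M'$. Finally, $r''\ge(1-4\alpha H)r_{M'}+\alpha H$ and $1-r''\ge(1-4\alpha H)(1-r_{M'})+\alpha H$. ∎

**Lemma 2.** *If $T(M,\omega)=T^\star$, then every alternative satisfies $D_\omega(M')\ge\rho:=\big(16T^\star\log(256HT^\star)\big)^{-1}$.*

*Proof.* Apply Lemma 1 with $\alpha=(256HT^\star)^{-2}$. We have $\sum_j|v_j''-v_j|=2\sum_j(v_j-v_j'')_+\le16\alpha H$. By (6),
$$1/T^\star\le\mathrm{KL}_\omega(M'')\le4\log(1/\alpha)\big(D_\omega(M')+32\alpha H\big).$$
It remains to note that $128\alpha H\log(1/\alpha)=\sqrt\alpha\log(1/\alpha)/(2T^\star)\le1/(2T^\star)$. ∎

### B.2 Subsampling an allocation

Let $k_0=\lceil10d\log(4d)\rceil$. By [1, Proposition 2], the empirical law of $k_0$ draws from $\omega^\star$ has $\sigma\le2d$ with probability at least $1/2$. Fix one such allocation $\omega^\circ$, and let $\|\cdot\|_1,\|\cdot\|_2$ be the norms of $L^1(\omega^\circ)$ and $L^2(\omega^\circ)$.

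The functions $K_x=\phi(x)^\top\Lambda(\omega^\circ)^{-1}\phi(\cdot)$ satisfy $\|K_x\|_2^2\le2d$. Every $f\in\mathcal F$ obeys $f(x)=\langle f,K_x\rangle$ and $f=\sum_x\omega^\circ_xf(x)K_x$. Hence
$$\|f\|_2\le\sqrt{2d}\,\|f\|_1,\qquad\|f\|_\infty\le2d\,\|f\|_1.\tag{7}$$

Fix an allocation $\omega$, an integer $n\ge k_0$ and a number $L\ge\log(2n)$. Let $\hat\omega$ be the empirical law of $n$ independent draws from $\omega$. In the next lemma, the factor $\min\{1,\|f\|_1\}$ is what yields the sharp dependence on $d$.

**Lemma 3.** *Fix $b:\mathcal X\to[1,\infty)$. With probability at least $1-e^{-6L}$, all $f\in\mathcal F$ with $\|f\|_1\le n$ satisfy*
$$\omega(|f|>3b)\le4\,\hat\omega(|f|>b)+\frac{CdL}n\min\{1,\|f\|_1\}.$$

*Proof.* If $\|f\|_1<1/d$, the left side vanishes by (7). We assume $\|f\|_1\ge1/d$.

For $g\in\mathcal F$, let $A_g=\{|g|>2b\}$. Since $1-e^{-1}\ge1/2$, we have $\mathbb E\exp(n(\omega(A_g)/2-\hat\omega(A_g)))\le1$. Fix a prior $\mu_0$ on $\mathcal F$. By Markov's inequality and the Donsker–Varadhan formula, with probability at least $1-e^{-6L}$, every law $\mu$ on $\mathcal F$ satisfies
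$$\tfrac12\mathbb E_{g\sim\mu}\,\omega(A_g)\le\mathbb E_{g\sim\mu}\,\hat\omega(A_g)+\frac{\mathrm{KL}(\mu\|\mu_0)+6L}n.$$

Take $\mu=\mathcal N(f,s^2\mathrm{Id})$ in the Euclidean space $(\mathcal F,\|\cdot\|_2)$, with $s^2=1/(4dL)$. For each $x$, the variable $g(x)-f(x)$ is Gaussian with variance at most $1/(2L)$. Its absolute value exceeds 1 with probability at most $2e^{-L}\le1/n\le1/2$. As $b\ge1$, it follows that
$$\tfrac14\omega(|f|>3b)\le\hat\omega(|f|>b)+\frac{1+\mathrm{KL}(\mu\|\mu_0)+6L}n.$$
It remains to choose $\mu_0$ so that $\mathrm{KL}(\mu\|\mu_0)\le CdL\min\{1,\|f\|_1\}$. We take an equal mixture of two laws.

The first is $\mathcal N(0,(2n^2+s^2)\mathrm{Id})$. Since $\|f\|_2^2\le2dn^2$, it gives $\mathrm{KL}(\mu\|\mu_0)\le\log2+\frac d2\log(1+8dLn^2)\le CdL$. This settles the case $\|f\|_1\ge1$.

For the second, let $\mathcal K=\{0\}\cup\{\pm K_x:x\in\mathrm{supp}\,\omega^\circ\}$. Draw $h$ uniformly in $\{1,\dots,d\}$, then $W_1,\dots,W_h$ uniformly in $\mathcal K$, and then a point from $\mathcal N(\frac1d\sum_iW_i,s^2\mathrm{Id})$.

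Suppose that $\|f\|_1<1$, and let $h=\lceil d\|f\|_1\rceil\le2d\|f\|_1$. Consider $h$ independent elements of $\mathcal K$, each equal to $\mathrm{sign}(f(x))K_x$ with probability $\frac dh\omega_x^\circ|f(x)|$, and to 0 with the remaining probability. Their sum divided by $d$ has mean $f$ and mean squared distance at most $2h/d$ from $f$. So some choice of $W_1,\dots,W_h$ has $\|f-\frac1d\sum_iW_i\|_2^2\le2h/d$. Keeping only this component of $\mu_0$ gives
$$\mathrm{KL}(\mu\|\mu_0)\le\log(2d)+h\log(2k_0+1)+4hL\le CdL\|f\|_1.\qquad∎$$

**Lemma 4.** *Fix $u:\mathcal X\to[0,\infty)$, and let $a=dL^2/n$. With probability at least $1-e^{-4L}$, all $f\in\mathcal F$ satisfy*
$$\mathbb E_\omega\psi_u(f)\le72\,\mathbb E_{\hat\omega}\psi_u(f)+Ca\|f\|_1+18e^{-3L}\|u\|_\infty.$$

*Proof.* Let $t$ range over the integer powers of 2, and put $b_t=\max\{1,\sqrt{u/t}\}$. Then
$$\{\psi_u(f)>t\}=\{|f/t|>b_t\},\qquad\{\psi_u(f)>9t\}\subseteq\{|f/t|>3b_t\}.$$
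Since $b_t=1$ for $t\ge\|u\|_\infty$, at most $5L+2\le e^{2L}$ distinct functions $b_t$ have $t\ge e^{-3L}\|u\|_\infty$. We work on the event that Lemma 3 holds for all of them.

Let $f\ne0$, and let $t_0$ be the smallest power of 2 that is at least $\max\{e^{-3L}\|u\|_\infty,\|f\|_1/n\}$. For $t\ge t_0$, Lemma 3 applied to $f/t$ gives
$$t\,\omega(\psi_u(f)>9t)\le4t\,\hat\omega(\psi_u(f)>t)+CdL\|f\|_1/n.$$
By (7), the left side vanishes for $t>2d\|f\|_1$, which leaves at most $1+\log_2(2dn)\le CL$ values of $t$. We conclude by summing over these values, using the following bounds for $z\ge0$:
$$z\le9t_0+\sum_{t\ge t_0}9t\,\mathbf 1\{z>9t\},\qquad\sum_tt\,\mathbf 1\{z>t\}\le2z.\qquad∎$$

A union bound over $j$ would introduce $\log|\mathcal S|$. The next proof instead lets Lemma 4 fail on a set of indices of small total mass.

**Proposition 2.** *There is an allocation $\tilde\omega$ on at most $n+k_0$ pairs such that all $M'\in\mathbb M$ satisfy*
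$$D_\omega(M')\le C\Big(D_{\tilde\omega}(M')+a\sqrt{D_{\tilde\omega}(M')}\Big)+72\,d\,e^{-3L}.$$

*Proof.* Call $j$ *bad* if the conclusion of Lemma 4 fails for $u_j$. The expectation of $\sum_{j\text{ bad}}\|u_j\|_1$ is at most $2e^{-4L}$. We can therefore fix $\hat\omega$ so that this sum is at most $4e^{-4L}$ and the conclusion of Lemma 4 holds for $u=0$. Put
$$\tilde\omega=\tfrac12(\hat\omega+\omega^\circ),\qquad\nu_j=2\,\mathbb E_{\tilde\omega}u_j,\qquad A_j=2\,\mathbb E_{\tilde\omega}\psi_{u_j}(f_j).$$
Then $\sum_j\nu_j=4$ and $\sum_jA_j=2D_{\tilde\omega}$. By (7), $\sum_{j\text{ bad}}\nu_j\le12de^{-4L}$ and $\sum_j\|u_j\|_\infty\le4d$.

*Case 1: $\|f_j\|_1>2\nu_j$.* From $|f|\le\psi_u(f)+u$ we get $\mathbb E_{\hat\omega}|f_j|+\|f_j\|_1\le A_j+\nu_j$. Hence $\mathbb E_{\hat\omega}|f_j|+\frac12\|f_j\|_1\le A_j$. Lemma 4 with $u=0$ gives
$$\mathbb E_\omega\psi_{u_j}(f_j)\le\mathbb E_\omega|f_j|\le C(1+a)A_j.$$

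*Case 2: $\|f_j\|_1\le2\nu_j$.* From $\psi_u(f)\ge f^2/(u+|f|)$ and the Cauchy–Schwarz inequality, $\|f_j\|_1^2\le3\nu_jA_j$. If $j$ is not bad, then
$$\mathbb E_\omega\psi_{u_j}(f_j)\le72A_j+Ca\sqrt{\nu_jA_j}+18e^{-3L}\|u_j\|_\infty.$$
If $j$ is bad, (7) gives $\mathbb E_\omega\psi_{u_j}(f_j)\le2d\sqrt{3\nu_jA_j}$.

We now sum over $j$ and apply the Cauchy–Schwarz inequality. The bad indices of Case 2 contribute at most $Cd^{3/2}e^{-2L}\sqrt{D_{\tilde\omega}}\le Ca\sqrt{D_{\tilde\omega}}$. For Case 1 we use $aD_{\tilde\omega}\le2a\sqrt{D_{\tilde\omega}}$. ∎

### B.3 Proof of Theorem 2

Let $\omega$ be an optimal allocation and $n=k-k_0$. Both hypotheses imply $k\ge2k_0$, so $n\ge\max\{k_0,k/2\}$. Also $L\ge\log(2n)$.

*Proof of (i).* We have $\rho\ge1/(16T^\star L)$ and $72de^{-3L}\le1/(32T^\star L)$. By Lemma 2 and Proposition 2, every alternative satisfies
$$\frac1{32T^\star L}\le C\big(D_{\tilde\omega}+a\sqrt{D_{\tilde\omega}}\big).$$
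Hence $\mathrm{KL}_{\tilde\omega}\ge D_{\tilde\omega}/4\ge c\min\{(T^\star L)^{-1},(aT^\star L)^{-2}\}$. The claim follows from $a\le2dL^2/k$.

*Proof of (ii).* Let $\alpha=e^{-3L}$ and $\theta=\eta/6$. We have $I(u,v)=\sup_{\lambda>0}\{u\log\lambda+v(1-\lambda)\}$. Let $\tilde I$ be the maximum of the same expression over the grid $\Gamma=e^{\alpha\mathbb Z}\cap[\alpha/2,1/\alpha]$. If $v\ge\alpha u$, then
$$0\le\tilde I(u,v)\le I(u,v)\le\tilde I(u,v)+2\alpha(u+v).$$
For the last inequality, round $u/v$ down to the grid when $u/v\ge\alpha$, and use a grid point in $[\alpha,2\alpha]$ otherwise.

Consider the sets $\{x:\tilde I(u(x),v(x))>t\}$ with $u,v\in\mathcal F$ and $t\in\mathbb R$. On $2n$ points, they are determined by the signs of $2n|\Gamma|$ linear forms on $\mathbb R^{2d+1}$. Their growth function thus satisfies $\Pi(2n)\le e^{CdL}$. Vapnik's inequality [22] states that
$$\mathbb P\Big(\exists A:\ \omega(A)-\hat\omega(A)>\epsilon\sqrt{\omega(A)}\Big)\le4\,\Pi(2n)\,e^{-n\epsilon^2/4}.$$
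So we can fix $\hat\omega$ such that $(1-\theta)\omega(A)\le\hat\omega(A)+CdL/(\theta n)$ for all these sets $A$.

Let $M'$ be an alternative, take $M''$ from Lemma 1, and put $f_j''=v_j''-u_j$. By (6) and (7), $\tilde I(u_j,v_j'')\le24dL\|f_j''\|_1$ everywhere. Integrate the inequality on sets over $t$ up to this level, and sum over $j$. Using (5), we obtain
$$(1-\theta)\mathrm{KL}_\omega(M'')\le\mathrm{KL}_{\hat\omega}(M'')+\frac{Cd^2L^2}{\theta n}\sqrt{\mathrm{KL}_{\omega^\circ}(M'')}+8\alpha.$$
The middle term is at most $\theta\,\mathrm{KL}_{\omega^\circ}(M'')+Cd^4L^4/(\theta^3n^2)$. Lemma 1 also gives $\mathrm{KL}_x(M'')\le\mathrm{KL}_x(M')+16\alpha H$. With $\tilde\omega=(\hat\omega+\theta\omega^\circ)/(1+\theta)$, we conclude that
$$\frac{1-\theta}{T^\star}\le(1+\theta)\mathrm{KL}_{\tilde\omega}(M')+\frac{Cd^4L^4}{\theta^3n^2}+40\alpha H.$$
Under the hypothesis on $k$, the last two terms sum to at most $\theta/T^\star$. Therefore $T(M,\tilde\omega)\le\frac{1+\theta}{1-2\theta}T^\star\le(1+\eta)T^\star$. ∎

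## C Sample Complexity Analysis

We complete the proof of Theorem 3. Write $F=F_{\pi^\star_M}$ and $T_k=T_k(M)$. A linear MDP is determined by its observation laws on $\mathcal B$, and $M$ is outside the closure of its alternatives. Hence $F(\omega^{\mathcal B},P_M)>0$ and $T_k<\infty$.

Fix $0<\epsilon<1/(4T_k)$. Constants below may depend on $M$, $k$ and $\epsilon$, but not on $\delta$ or $t$. The first $t$ rounds use at most $t+k+d$ samples, and the initial phase uses $o(\log(1/\delta))$.

Whatever the initial samples, $Z(t)\ge\eta tF(\omega^{\mathcal B},\widehat P_t)$. By continuity and Hoeffding's inequality, $Z(t)\ge c\eta t$ with probability at least $1-Ce^{-c\eta t}$. So SSS stops almost surely. As $\delta\to0$, its expected sample complexity given the initial samples is $O(\eta^{-1}\log(1/\delta))=O(\eta^{-3})$.

By uniform continuity, choose $r>0$ such that, for weights in $[0,1]^{\mathcal X}$, the function $F$ changes by at most $\epsilon$ when each coordinate of its arguments moves by at most $r$. Let $\mathcal E$ be the event that $\pi_0=\pi^\star_M$ and that $P_{\widehat M}$ is within $r$ of $P_M$. The error of $\widehat M$ is at most a constant times the empirical error on $\mathcal B$, so $\mathbb P(\mathcal E^c)\le Ce^{-c/\eta}$. Hence $\mathcal E^c$ contributes $o(1)$ to $\mathbb E_M[\tau]$.

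On $\mathcal E$ we have $F(\hat\omega,P_M)\ge1/T_k-2\epsilon$, and so $F(\bar\omega,P_M)\ge1/T_k-3\epsilon$ once $\eta\le r$. With probability at least $1-Ce^{-ct}$, the law $\widehat P_t(x)$ is within $r$ of $P_M(x)$ at every pair with $\bar\omega_x\ge r$. Setting the other weights to zero then shows that $Z(t)\ge t(1/T_k-4\epsilon)$. Since $\beta(\delta,t)=\log(1/\delta)+O(\log(t+1))$, summing the tail probabilities yields
$$\mathbb E_M[\tau]\le(1+o(1))\frac{\log(1/\delta)}{1/T_k-4\epsilon}.$$
Letting $\epsilon\to0$ proves the theorem. ∎

## D Fixed Allocations

### D.1 Proof of Theorem 4(i)

We use the notation of Appendix B.1. Fix $x_0\in\mathcal X$ and let $h=\sum_j\mathrm{sign}(f_j(x_0))f_j\in\mathcal F$. By the Cauchy–Schwarz inequality, $h(x_0)^2\le\sigma(\omega)\mathbb E_\omega h^2$. Together with (5), this gives
$$\max_x\sum_j|f_j(x)|\le2\sqrt{\sigma(\omega)\mathrm{KL}_\omega(M')}.\tag{8}$$
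For an alternative, the left side is at least $\rho$, by Lemma 2 and $\psi_u(f)\le|f|$. Hence $T(M,\omega)\le4\sigma(\omega)/\rho^2$. ∎

### D.2 Proof of Theorem 4(ii)

We modify the construction of Appendix A.2. Let $w=8H/T$ and $\kappa=4w/\gamma$. For $C$ large, $w\le\gamma/16$ and $\kappa\le1/4$. Take a grid with $N\ge\max\{27,1/\kappa\}$ points, and keep a single target $t$. Replace $s_*$ by $m$ states $s_1,\dots,s_m$, where $s_i$ has the features $\bar\varphi_0+wg$ and $\bar\varphi_i$.

For $y\in Z$ and $1\le j\le m$, define $M_{y,j}$ as before, except that
$$p(\varphi_{z,i},t)=\tfrac16|z-y|^2+\tfrac14\mathbf 1\{i\notin\{0,j\}\},$$
with the remaining mass on the sink. Its optimal policy $\pi$ plays action 2 at $s_i$ for $i\ne j$, and action 1 elsewhere. The gap is $w$ at $s_j$ and at least $\gamma/16$ at every other state.

*Upper bound on $T^\star(M_{y,j})$.* Give mass $1/2$ to $\omega^\star$, and mass $1/4$ to action 2 at each of the probes $(y,0)$ and $(y,j)$. Suppose that $M'$ has divergence at most $1/T$ under this allocation, and let $Q$ be the Q-function of $\pi$ in $M'$.

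By (8) and the Bellman equation, $Q$ is uniformly within $H^2\sqrt{8d/T}\le\gamma/32$ of the Q-function of $\pi$ in $M_{y,j}$. So $Q(g)\ge1/2$, and $\pi$ is greedy for $Q$ outside $s_j$.

The two chosen pairs give the same deterministic observation under $M_{y,j}$. Under $M'$, they deviate from it with probabilities that sum to at most $4/T$. Hence
$$Q(\bar\varphi_j)-Q(\bar\varphi_0)=Q(\varphi_{y,j})-Q(\varphi_{y,0})\le4H/T=w/2\le w\,Q(g).$$
Thus $\pi$ is optimal in $M'$, which proves $T^\star(M_{y,j})\le T$.

*Lower bound for a given $\omega$.* Choose $j\ge1$ such that the pairs at $s_j$ and at the probes $(z,j)$, $z\in Z$, have total mass at most $1/m$. Move probability $\kappa$ from the sink to $t$ at every $\varphi_{z,j}$. This gives an alternative to $M_{y,j}$, since action 2 now wins at $s_j$ by $w$.

The $\chi^2$-divergence is at most $6\kappa^2/|z-y|^2+4\kappa^2$ at $(z,j)$ for $z\ne y$. It is at most $\kappa+4\kappa^2$ at $(y,j)$, at most $31\kappa^2$ at $s_j$, and zero elsewhere. By (2), its average over $y\in Z$ is at most $160\kappa^2+\kappa/N\le161\kappa^2$ at each of these pairs. Therefore some $y$ satisfies
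$$T(M_{y,j},\omega)\ge\frac m{161\kappa^2}\ge c\,dT^2.\qquad∎$$
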